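\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of a Transversality Theorem for\\
Infinite Horizon Variational Problems on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Malinowska, Martins and Torres
on the Euler--Lagrange equation and the transversality condition for
weakly maximal paths on time scales. As in their proof, the hypotheses
concern every variation, the partial derivatives of the Lagrangian are
rd-continuous along the path, and one may differentiate under the
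integral sign. Only the first of their three hypotheses is needed.
\end{abstract}


\section{Introduction}

In a variational problem on a bounded interval, a free endpoint
supplies a boundary condition for the Euler--Lagrange equation. With an
infinite horizon, as in many models of economic growth, the analogous
condition at infinity may fail \cite{Halkin}. Assumptions that make it
necessary have been given by Michel \cite{Michel}, Kamihigashi
\cite{Kami} and others; see \cite{KamiSimple} for an elementary proof
in a discrete time model.

Malinowska, Martins and Torres \cite{MMT} studied the question on an
arbitrary unbounded time scale, for paths that are weakly maximal in
the sense of Brock \cite{Brock}. Under three hypotheses on limits,
close to those of Okumura, Cai and Nitta \cite{OCN}, they obtained the
Euler--Lagrange equation and a transversality condition. Their proof
exchanges several limits and an infimum, integrates by parts, and
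applies a fundamental lemma that is established by a case analysis.
The extensions to higher order problems \cite{MT} and to Lagrangians
containing an indefinite integral \cite{DT} keep the three hypotheses
and the same plan.

Our proof (Theorem~\ref{thm:main}) needs none of these steps. We
observe that the first hypothesis alone makes the first variation
vanish on \emph{every} bounded interval $[a,T]$. Its integrand is then
zero, and two polynomial variations give both conclusions. We have not
found this observation in the literature. We work with the regularity
that the proof in \cite{MMT} uses, stated as (R) below, and, like that
proof, we take the hypothesis to hold for every variation.

The argument also shows that the hypothesis is restrictive: it forces
$\partial_3L$ to vanish along the path after the initial time. We
therefore add a complement (Theorem~\ref{thm:one}), which is not used
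in the main proof. It shows, still under (R), that the Euler--Lagrange
equation needs none of the three hypotheses, and that a weaker
condition on one suitable variation gives transversality.


\section{Preliminaries}

We use the notation of \cite{BP}. A time scale $\TT$ is a nonempty
closed subset of $\RR$; here $\sup\TT=+\infty$, and all intervals are
intersected with $\TT$. We write $\sigma(t)=\inf\{s\in\TT:s>t\}$,
$\mu(t)=\sigma(t)-t$ and $f^\sigma=f\circ\sigma$. The delta derivative
$f^\Delta(t)$ is the usual limit of difference quotients if $\mu(t)=0$.
It equals $(f^\sigma(t)-f(t))/\mu(t)$ if $\mu(t)>0$ and $f$ is
continuous at $t$.

A function is rd-continuous if it is continuous at each $t$ with
$\sigma(t)=t$ and has finite left limits at left-dense points. The
class $C^1_{rd}$ consists of the functions with an rd-continuous delta
derivative; it contains the polynomials. We need two facts from
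\cite[Chapter~1]{BP}: the product rule
$(fg)^\Delta=f^\Delta g^\sigma+fg^\Delta$, and the fact that, for
rd-continuous $f$, the function $t\mapsto\int_a^tf(s)\,\Delta s$ has
delta derivative $f$.


\section{Main results}

Fix $a\in\TT$ and $x_a\in\RR^n$, and let $L(t,\cdot,\cdot)$ be of class
$C^1$ on $\RR^{2n}$ for each $t\in\TT$. The problem is
\begin{equation}
\label{problem}
\int_a^{+\infty}L(t,x^\sigma(t),x^\Delta(t))\,\Delta t
\longrightarrow\max,
\qquad x\in C^1_{rd}(\TT,\RR^n),\quad x(a)=x_a .
\end{equation}
The integrals over bounded intervals are understood to exist. Points to
the left of $a$ play no role, so we take $a=\min\TT$.

Fix $x_*\in C^1_{rd}(\TT,\RR^n)$ with $x_*(a)=x_a$. A \emph{variation}
is a function $p\in C^1_{rd}(\TT,\RR^n)$ with $p(a)=0$. For a variation
$p$, a real $\eps$ and $T>a$ in $\TT$, put
\begin{align*}
F(\eps,T)&=\int_a^T\bigl[
L(t,x_*^\sigma+\eps p^\sigma,x_*^\Delta+\eps p^\Delta)
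-L(t,x_*^\sigma,x_*^\Delta)\bigr]\,\Delta t,\\
V(\eps,T)&=\inf_{T'\ge T}F(\eps,T').
\end{align*}

\begin{definition}
The path $x_*$ is \emph{weakly maximal} for \eqref{problem} if
$\lim_{T\to+\infty}V(\eps,T)\le0$ for every variation $p$ and every
$\eps$.
\end{definition}

This is the definition of \cite{MMT}, because the competing paths are
exactly the paths $x_*+\eps p$. Since $V(\eps,T)$ is nondecreasing in
$T$, a weakly maximal path satisfies
\begin{equation}
\label{key}
V(\eps,T)\le\min\{0,F(\eps,T)\}.
\end{equation}

Write
\[
P(t)=\partial_2L(t,x_*^\sigma(t),x_*^\Delta(t)),\qquad
Q(t)=\partial_3L(t,x_*^\sigma(t),x_*^\Delta(t)).
\]
Our regularity convention is the following.
\begin{itemize}
\item[(R)] $P$ and $Q$ are rd-continuous, and $F$ can be differentiated
at $\eps=0$ under the integral sign:
\[
\partial_\eps F(0,T)=\int_a^T(P\cdot p^\sigma+Q\cdot p^\Delta)\,\Delta t .
\]
\end{itemize}
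It holds, for instance, when $L$, $\partial_2L$ and $\partial_3L$ are
jointly continuous, since the difference quotients then converge
uniformly on $[a,T]$. The proof in \cite{MMT} uses (R) without listing
it. There $Q$ is assumed delta differentiable, the limit in $\eps$ is
taken under the integral sign, and results for rd-continuous functions
are applied to $Q^\Delta$ and $P-Q^\Delta$. Some convention of this
kind is unavoidable (Example~\ref{ex:reg}).

\begin{theorem}
\label{thm:main}
Let $x_*$ be weakly maximal for \eqref{problem} and assume {\rm(R)}.
Suppose that, for every variation $p$,
\begin{equation}
\label{H}
\lim_{\eps\to0}\frac{V(\eps,T)}{\eps}\quad\text{exists for all }T>a.
\tag{H}
\end{equation}
Then $x_*$ satisfies the Euler--Lagrange equation
\begin{equation}
\label{EL}
Q^\Delta(t)=P(t),\qquad t\in[a,+\infty[,
\end{equation}
and the transversality condition
\begin{equation}
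\label{TC}
\lim_{T\to+\infty}\ \inf_{T'\ge T}Q(T')\cdot x_*(T')=0 .
\end{equation}
In fact, $Q(t)=0$ for all $t>a$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains the main result of \cite{MMT}
(Theorem~4 there), whose hypothesis~1 is \eqref{H}. We drop
hypothesis~2, that $V(\eps,T)/\eps$ converges uniformly in $\eps$ as
$T\to+\infty$, and hypothesis~3, that $\inf_{T'\ge T}F(\eps,T')/\eps$
is approached uniformly in $\eps$ along a sequence of horizons. The
statement in \cite{MMT} leaves the quantifier on $p$ implicit, and the
proof applies the hypotheses to all variations. They cannot refer to
just one arbitrary variation (Example~\ref{ex:quant}).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $p$ and $T>a$. Let $\ell$ be the limit in \eqref{H} and let
$d=\partial_\eps F(0,T)$. Divide \eqref{key} by $\eps$ and let
$\eps\to0$, first from the left and then from the right. This gives
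\[
\max\{0,d\}\le\ell\le\min\{0,d\},
\]
so $d=0$. Thus the integral in (R) vanishes for every $T$, and
differentiation with respect to $T$ yields
\begin{equation}
\label{pointwise}
P(t)\cdot p^\sigma(t)+Q(t)\cdot p^\Delta(t)=0
\qquad\text{for all $t\ge a$ and all variations $p$.}
\end{equation}

Fix $t\ge a$ and $c\in\RR^n$. The variation $p(s)=(s-a)(s-\sigma(t))c$
has $p^\sigma(t)=0$ and $p^\Delta(t)=(t-a)c$. Inserting it in
\eqref{pointwise}, and then inserting $p(s)=(s-a)c$, we get, as $c$ is
arbitrary,
\[
(t-a)Q(t)=0,\qquad (\sigma(t)-a)P(t)+Q(t)=0 .
\]
Hence $Q=P=0$ on $]a,+\infty[$. This proves \eqref{TC}, and also
\eqref{EL} for $t>a$. If $\sigma(a)>a$, the second identity gives
$\mu(a)P(a)=-Q(a)=Q^\sigma(a)-Q(a)$, which is \eqref{EL} at $a$. If
$\sigma(a)=a$, then $P(a)=Q(a)=0$ by continuity, and \eqref{EL} holds
at $a$ again.
\end{proof}

\begin{remark}
That $Q$ vanishes for large $t$ is already implicit in \cite{MMT},
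where equation~(8) asserts that $\liminf_{T\to+\infty}Q(T)\cdot p(T)=0$
for every variation $p$. Indeed, if $Q(t_k)\ne0$ along a sequence
$a<t_1<t_2<\cdots$ tending to $+\infty$, then there is a smooth
variation with $Q(t_k)\cdot p(t_k)=-k$ for all $k$.
\end{remark}

The proof of the main theorem is complete. The next result shows what
remains when \eqref{H} is not available for every variation. Put
\[
\delta_p(T)=\limsup_{\eps\to0}\frac{-V(\eps,T)}{|\eps|}.
\]
For a weakly maximal path we have $V\le0$, so \eqref{H} holds for $p$
exactly when $\delta_p\equiv0$.

\begin{theorem}
\label{thm:one}
Let $x_*$ be weakly maximal for \eqref{problem} and assume {\rm(R)}.
Then \eqref{EL} holds, and
\begin{equation}
\label{bound}
|Q(T)\cdot p(T)|\le\delta_p(T)
\end{equation}
for every variation $p$ and every $T>a$. In particular, \eqref{TC}
holds if $\delta_p(T)\to0$ as $T\to+\infty$ for one variation $p$ that
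equals a nonzero constant multiple of $x_*$ for large $t$.
\end{theorem}

\begin{remark}
The variation in the last sentence is the one used at the end of the
proof in \cite{MMT}. So the conclusions of that paper hold even if its
first hypothesis is imposed on this variation only. Conditions on
difference quotients along multiples of the optimal path appear earlier
in \cite{Kami}. The persistence of finite horizon necessary conditions
is classical \cite{Halkin}, and our proof of \eqref{EL} is du
Bois-Reymond's argument (see \cite{Bohner} for time scales), with a
weight that keeps the variation in $C^1_{rd}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix $b>a$ in $\TT$ and put $\varphi(t)=\max\{b-t,0\}$. Let
$G(t)=c+\int_a^tP\,\Delta s$, where $c\in\RR^n$ is chosen so that
$\int_a^b\varphi\,(Q-G)\,\Delta t=0$. The variation
$p(t)=\int_a^t\varphi\,(Q-G)\,\Delta s$ vanishes on $[b,+\infty[$.
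Hence $F(\eps,b)=V(\eps,b)\le0=F(0,b)$ for all $\eps$, and so
$\partial_\eps F(0,b)=0$. The function
$(G\cdot p)^\Delta=P\cdot p^\sigma+G\cdot p^\Delta$ also has zero
integral over $[a,b]$. Subtracting, we obtain
\[
0=\int_a^b(Q-G)\cdot p^\Delta\,\Delta t
=\int_a^b\varphi\,|Q-G|^2\,\Delta t .
\]
The last integrand is nonnegative and rd-continuous, so $Q=G$ on
$[a,b[$. In particular $c=Q(a)$. As $b$ is arbitrary,
$Q(t)=Q(a)+\int_a^tP\,\Delta s$ for all $t$, which proves \eqref{EL}.

For any variation $p$, the integrand in (R) is now $(Q\cdot p)^\Delta$.
Therefore, by \eqref{key},
\[
|Q(T)\cdot p(T)|=|\partial_\eps F(0,T)|
=\limsup_{\eps\to0}\frac{-F(\eps,T)}{|\eps|}\le\delta_p(T).
\]
Under the final assumption this gives $Q(T)\cdot x_*(T)\to0$, and
\eqref{TC} follows.
\end{proof}


\section{Illustrative examples}

In all the examples $n=1$ and $a=0$. The first two concern the reading
of the theorem in \cite{MMT}. The third separates
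Theorem~\ref{thm:main} from Theorem~\ref{thm:one}.

\begin{ex}
\label{ex:reg}
Let $\TT$ be the real half-line $[0,+\infty[$ and $x_a=0$. Put
$L(0,u,v)=u$ and $L(t,u,v)=0$ for $t>0$. The integrand vanishes
identically along every path with $x(0)=0$. So $x_*=0$ is weakly
maximal, and the three hypotheses of \cite{MMT} hold for every
variation. Moreover $\partial_3L\equiv0$. Yet
$P(0)=1\ne0=Q^\Delta(0)$. The rd-continuity of $P$ therefore cannot be
omitted.
\end{ex}

\begin{ex}
\label{ex:quant}
We change a sign in an example of \cite{MMT}. Let
$\TT=\{0,1,2,\dots\}$, $x_a=1$ and $L=v-(u-1)^2$. For $x_*\equiv1$,
\[
F(1,T)=p(T)-\sum_{t=1}^Tp(t)^2\le\frac14-\sum_{t=1}^{T-1}p(t)^2 .
\]
If $\sum p(t)^2$ diverges, then $F(1,T)\to-\infty$. Otherwise
$p(T)\to0$, and $F(1,T)$ has a nonpositive limit. So $x_*$ is weakly
maximal. The three hypotheses hold trivially for the single variation
$p=0$, but $Qx_*\equiv1$ and \eqref{TC} fails.
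\end{ex}

\begin{ex}
\label{ex:lq}
Let $\TT=\{0,1,2,\dots\}$, $x_a=1$ and $L=-u^2-2v^2$. For
$x_*(t)=2^{-t}$ we have $Q(t)=2^{1-t}$ and $P(t)=-2^{-t}=Q^\Delta(t)$.
Hence
\[
F(\eps,T)=\eps\,Q(T)p(T)
-\eps^2\sum_{t=0}^{T-1}\bigl(p(t+1)^2+2p^\Delta(t)^2\bigr).
\]
In particular $F(1,T)\le Q(T)p(T)-p(T)^2\le4^{-T}$, so $x_*$ is weakly
maximal. Since $Q$ never vanishes, \eqref{bound} shows that \eqref{H}
fails for every $p\ne0$. On the other hand, take $p(t)=x_*(t)$ for
$t\ge1$. Then $V(\eps,T)\ge-2\cdot4^{-T}|\eps|-C\eps^2$ for a constant
$C$. Thus $\delta_p(T)\le2\cdot4^{-T}\to0$, and Theorem~\ref{thm:one}
applies.
\end{ex}


\section{Conclusion and future work}

Under the regularity (R), the theorem of \cite{MMT} follows from its
first hypothesis, the inequality \eqref{key} and two polynomial
variations. That hypothesis, imposed on every variation, excludes
problems as simple as Example~\ref{ex:lq}, which the estimate
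\eqref{bound} does cover. The theorems of \cite{MT,DT} rest on the same
hypothesis, and it would be natural to look for analogues of
\eqref{bound} in their settings. We have not done so here.


\end{document}
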